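# Margins and Sparsity of Fenchel-Young Losses: Interaction Order, Ridge Mixtures, and Margin Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fenchel-Young loss built from a separable entropy has a separation margin exactly when its prediction function reaches the whole simplex. This paper shows that the equivalence is the first level of a hierarchy valid on every compact convex domain. If the regularizer is a sum of convex functions of $k$ linear forms each, the prediction function is onto as soon as it reaches the faces of dimension less than $k$. On a polytope, no point of these faces can be left out. For $k=1$, the equivalence survives pointwise limits, and every $s$-sparse distribution is predicted by scores whose range is at most $s$ times the margin, an optimal factor. We then classify what can happen without structural assumptions. The score magnitude needed to predict a boundary point can be any positive lower semicontinuous function of that point, and the images of prediction functions are exactly the nearly convex $\sigma$-compact sets. The last result solves a problem of Moffat, Moursi and Wang.

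## 1 Introduction

A convex regularizer on a set of outputs determines both a prediction function and a loss with which to train it, called its Fenchel-Young loss. Shannon's entropy gives softmax and the logistic loss. The Gini index gives sparsemax and its loss (Martins and Astudillo, 2016). The second pair differs from the first in two ways: predictions can contain exact zeros, and the loss vanishes once the correct score leads by a fixed margin. These properties are used in sequence models (Peters et al., 2019), associative memories (Santos et al., 2024) and the analysis of gradient descent (Bao et al., 2025).

Blondel, Martins and Niculae (2019, Proposition 7) connected the two properties. For a symmetric, strictly concave entropy $\mathsf H$ that vanishes at the vertices of the simplex, they considered three statements:

1. $-\mathsf H$ has a subgradient at every point of the simplex.
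2. The prediction function maps onto the simplex.
3. The loss has a separation margin.

They proved $(1)\Leftrightarrow(2)\Rightarrow(3)$. They obtained $(3)\Rightarrow(1)$ for **uniformly separable** entropies, $\mathsf H(p)=\sum_i h(p_i)$ with $h$ concave. To our knowledge, the published literature has no more general form of this equivalence. It leaves out entropies that couple the classes, as well as the domains of structured prediction.

This paper identifies the structure behind the equivalence and determines what remains when that structure is absent. The results are as follows.

- We refine the margin to a **margin profile**, which records how large the scores must be to produce each output (§2).
- We prove an equivalence for every **interaction order** $k$ and every compact convex domain, with no symmetry assumption. Order one contains the theorem of Blondel et al. On polytopes, the criterion is optimal for each $k$ (§3).
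- We extend the case $k=1$ to all limits of order-one functions, and bound the profile by the margin with the best possible constant (§4).
- We characterize all boundary margin profiles and all images of prediction functions (§5).

**Notation.** The probability simplex is $\triangle^d$, with vertices $e_1,\dots,e_d$. Except in Proposition 8, $\mathcal C\subset\mathbb R^d$ is a compact convex set with more than one point. Its relative interior and relative boundary are $\operatorname{relint}\mathcal C$ and $\operatorname{bd}\mathcal C$, and $V=\operatorname{span}(\mathcal C-\mathcal C)$. The Euclidean norm is $|\cdot|$. We also fix an arbitrary norm $\|\cdot\|$ on $V$ and set $\|\theta\|_*=\max\{\langle\theta,v\rangle: v\in V,\ \|v\|\le1\}$. On the simplex we always take $\|v\|=\frac12\|v\|_1$, so that $\|\theta\|_*=\max_i\theta_i-\min_i\theta_i$ is the range of the scores.

## 2 Margin profiles

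A *regularizer* on $\mathcal C$ is a continuous, strictly convex function $\Omega:\mathcal C\to\mathbb R$, extended by $+\infty$ elsewhere. On a polytope, continuity is the same as the customary lower semicontinuity (Rockafellar, 1970, Theorem 10.2). The prediction function and the Fenchel-Young loss are
$$
\widehat y_\Omega(\theta)=\operatorname*{argmax}_{p\in\mathcal C}\ \langle\theta,p\rangle-\Omega(p),
\qquad
L_\Omega(\theta;y)=\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle ,
$$
where $\Omega^*$ is the convex conjugate. The definitions give
$$
L_\Omega(\theta;y)=0\iff \widehat y_\Omega(\theta)=y\iff\theta\in\partial\Omega(y).\tag{1}
$$
We call $y$ *attained* if it belongs to the image $\widehat y_\Omega(\mathbb R^d)$. Every point of $\operatorname{relint}\mathcal C$ is attained, so only boundary points are in question. On the simplex these are the sparse distributions.

For $\Omega=-\mathsf H$ on $\triangle^d$, we keep the labels that Blondel et al. (2019) gave their assumptions: **A.1** is $\mathsf H(e_i)=0$ for all $i$, **A.2** is strict concavity, and **A.3** is invariance under permutations.

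Let $\mathcal C$ be a polytope with vertex set $\mathcal Y$. Following Blondel et al. (2020), $L_\Omega$ has a *separation margin* if there is $m>0$ such that, for all $y\in\mathcal Y$ and $\theta\in\mathbb R^d$,
$$
\langle\theta,y-y'\rangle\ge\tfrac m2|y-y'|^2\ \text{ for all }y'\in\mathcal Y
\quad\Longrightarrow\quad L_\Omega(\theta;y)=0.\tag{2}
$$
On the simplex, the premise for $y=e_i$ reads $\theta_i\ge m+\max_{j\ne i}\theta_j$. The least valid $m$ is denoted $\operatorname{margin}(L_\Omega)$.

The margin concerns only the vertices. The next definition covers all outputs.

> **Definition 1** (Margin profile). The margin profile of $\Omega$ is
> $$m_\Omega(p)=\inf\{\|\theta\|_*:\ L_\Omega(\theta;p)=0\}\in[0,\infty],\qquad p\in\mathcal C,$$
> with $\inf\varnothing=\infty$. It is finite exactly at the attained points.

**Examples.** For Shannon's entropy, the profile is $\log(\max_ip_i/\min_ip_i)$, which is infinite on the whole boundary. For the Tsallis entropy $\sum_i(p_i-p_i^\alpha)/(\alpha(\alpha-1))$ with $\alpha>1$, the profile on the boundary is $\|p\|_\infty^{\alpha-1}/(\alpha-1)$, which is largest at the vertices.

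**Properties.** By (1), the profile is the least norm of a subgradient, known in convex analysis as the slope. We will use three elementary facts.

> **Proposition 1** (Properties of $m_\Omega$).
>
> 1. **Slope formula.** We have
> $$m_\Omega(p)=\sup_{q\in\mathcal C\setminus\{p\}}\frac{(\Omega(p)-\Omega(q))_+}{\|p-q\|}.\tag{3}$$
> The profile is lower semicontinuous and vanishes only at $\widehat y_\Omega(0)$.
> 2. **Existence of a margin.** On a polytope, $L_\Omega$ has a separation margin if and only if every vertex is attained.
> 3. **Value of the margin.** On the simplex under A.1, $\operatorname{margin}(L_\Omega)=\max_i m_\Omega(e_i)$.

The first item is standard (Ambrosio et al., 2008, §1.4), and the other two are variants of results of Blondel et al. (2019, 2020). A short proof is included in §A.1.

## 3 Regularizers of bounded interaction order

Each term of a separable entropy depends on one coordinate. We show that the choice of coordinates is irrelevant, and that only the number of linear forms per term matters.

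> **Definition 2** (Interaction order). A function $f:\mathcal C\to\mathbb R$ has order $k$ if it is a finite sum
> $$f(p)=\sum_{j=1}^N\omega_j(A_jp),$$
> where each $A_j:\mathbb R^d\to\mathbb R^k$ is affine and each $\omega_j:A_j(\mathcal C)\to\mathbb R$ is convex.

**Examples.** Order one includes:

- the negatives of separable entropies $\sum_ih_i(p_i)$ with concave $h_i$, which may differ between classes;
- the negatives of sums $\sum_Sh_S(\sum_{i\in S}p_i)$ over groups of classes, with concave $h_S$ and possibly overlapping groups;
- all convex quadratics.

A sum $\sum_{i,j}\omega_{ij}(p_i,p_j)$ of convex pairwise terms has order two. Every regularizer has order $\dim\mathcal C$.

**The equivalence at order $k$.** Let $\operatorname{skel}_{k-1}(\mathcal C)$ be the union of the faces of $\mathcal C$ of dimension at most $k-1$. For the simplex, it consists of the distributions with at most $k$ nonzero entries.

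> **Proposition 2** (Equivalence between coverage and zero loss on a skeleton). Let $\Omega$ be a regularizer of order $k\ge1$ on $\mathcal C$. The following are equivalent:
>
> 1. $\partial\Omega(p)\ne\varnothing$ for every $p\in\mathcal C$.
> 2. $\widehat y_\Omega(\mathbb R^d)=\mathcal C$.
> 3. For every $y\in\operatorname{skel}_{k-1}(\mathcal C)$, the function $L_\Omega(\cdot\,;y)$ has a zero.
>
> If $k=1$ and $\mathcal C$ is a polytope, condition 3 says that $L_\Omega$ has a separation margin.

The proof is in §A.2. Taking $k=1$, $\mathcal C=\triangle^d$ and $\Omega=-\sum_ih(p_i)$ recovers the equivalence of Blondel et al. At the next level, an entropy with pairwise interactions predicts every distribution as soon as it predicts those supported on at most two classes.

**Optimality.** On a polytope, condition 3 cannot be weakened by even one point.

> **Proposition 3** (The skeleton is the smallest test set). Let $\mathcal C$ be a polytope, $1\le k\le\dim\mathcal C$ and $c\in\mathcal C$. There is a regularizer of order $k$ with $\widehat y_\Omega(\mathbb R^d)=\mathcal C\setminus\{c\}$ if and only if $c\in\operatorname{skel}_{k-1}(\mathcal C)$.
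>
> On the simplex, for every such $c$, there is an entropy $\mathsf H$ satisfying A.1–A.3 such that $-\mathsf H$ has order $k$ and the unattained points are exactly the permutations of $c$.

An explicit construction is given in §A.3. In particular, on a polytope of dimension at least two, order one is the only order at which a margin guarantees coverage.

## 4 Ridge mixtures

Some regularizers are integrals of order-one terms. Proposition 2 does not apply to them directly, because the existence of subgradients is not preserved under limits. We therefore treat the closure of the order-one class separately.

> **Definition 3** (Ridge mixture). A regularizer is a ridge mixture if it is a pointwise limit on $\mathcal C$ of functions of order one.

**Examples.** For $1<q\le2$, the norm $\|p\|_q$ is a constant multiple of $\mathbb E|\langle Z,p\rangle|$, where $Z$ has i.i.d. symmetric $q$-stable coordinates. The non-separable norm entropies $1-\|p\|_q$ therefore give ridge mixtures. More generally, the Bayes risk of a decision between two actions is $\min\{\langle a,p\rangle,\langle b,p\rangle\}$, whose negative has order one. Every entropy that is a limit of nonnegative combinations of such risks gives a ridge mixture.

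> **Proposition 4** (Equivalence for ridge mixtures). If $\Omega$ is a ridge mixture, then $\widehat y_\Omega(\mathbb R^d)$ is convex. If moreover $\mathcal C$ is a polytope, the following are equivalent:
>
> 1. $\partial\Omega(p)\neq\varnothing$ for every $p\in\mathcal C$.
> 2. $\widehat y_\Omega(\mathbb R^d)=\mathcal C$.
> 3. $L_\Omega$ has a separation margin.
> 4. $m_\Omega$ is bounded, or equivalently, $\Omega$ is Lipschitz on $\mathcal C$.

This gives a geometric reason for the equivalence: a margin puts the vertices in the image, and the image is convex. The proof, in §A.4, rests on an inequality between finitely many function values, which passes to limits.

**Size of the scores.** On the simplex, the margin controls the whole profile.

> **Proposition 5** (Sharp bound on the profile). Let $\Omega=-\mathsf H$ be a ridge mixture on $\triangle^d$ that satisfies A.1 and has a separation margin. If $p$ has $s$ nonzero entries, then
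> $$m_\Omega(p)\le\min\{s,d-1\}\cdot\operatorname{margin}(L_\Omega).\tag{4}$$
> For every $1\le s\le d-1$, the factor $s$ is best possible, even among order-one regularizers satisfying A.1–A.3.

See §A.5 for the proof. The scores needed to produce an $s$-sparse distribution can thus be bounded **independently of the number of classes**.

**Limits at higher order.** Stability under limits is special to order one.

> **Proposition 6** (Limits of order two). For every $\mathcal C$ and every $c\in\operatorname{bd}\mathcal C$, there is a regularizer $\Omega$ that is a uniform limit of regularizers of order two and satisfies $\widehat y_\Omega(\mathbb R^d)=\mathcal C\setminus\{c\}$.

The proof is in §A.6. For limits of order two, a test for coverage must therefore include the entire boundary.

## 5 Arbitrary regularizers

We now drop all structural assumptions. By Proposition 1, a boundary profile is lower semicontinuous, and it is positive when zero scores give an interior prediction. These turn out to be the **only** constraints, on every domain and for every norm.

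> **Proposition 7** (Classification of margin profiles). Let $\mu:\operatorname{bd}\mathcal C\to[0,\infty]$. The following are equivalent:
>
> 1. There is a regularizer $\Omega$ with $\widehat y_\Omega(0)\in\operatorname{relint}\mathcal C$ and $m_\Omega=\mu$ on $\operatorname{bd}\mathcal C$.
> 2. $\mu$ is lower semicontinuous and nowhere zero.
>
> In that case, $\Omega$ can be chosen strongly convex. On the simplex, $\mu$ is the boundary profile of a continuous entropy satisfying A.1–A.3 if and only if it is lower semicontinuous, nowhere zero and permutation invariant.

The proof, in §A.7, steepens a quadratic in successively thinner layers along the boundary. The profile is matched exactly at every boundary point, including the corners. Strong convexity makes the gradient of the resulting loss Lipschitz.

**Examples.** Let $d\ge3$, and let $r(p)$ be the distance from $p$ to the nearest vertex. Each of the following occurs under A.1–A.3.

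- With $\mu=1/r$, every distribution except the one-hot vectors is attained, and there is no margin.
- With $\mu=1/r$ off the vertices and $\mu=1$ on them, the margin is $1$ and every distribution is attained. Yet no bounded set of scores covers the simplex.
- Let $\mu(p)$ be the least common denominator of the entries of $p$, or $\infty$ if some entry is irrational. Its sublevel sets are finite, hence closed. The margin is $1$, and a sparse distribution is attained exactly when it is rational.

**Images of prediction functions.** The possible images can be classified even on unbounded domains. A set $S$ is *nearly convex* if its closure $\operatorname{cl}S$ is convex and $\operatorname{relint}(\operatorname{cl}S)\subseteq S$. It is *$\sigma$-compact* if it is a countable union of compact sets.

> **Proposition 8** (Classification of images). For a nonempty set $S\subseteq\mathbb R^d$, the following are equivalent:
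>
> 1. $S$ is nearly convex and $\sigma$-compact.
> 2. $S=\operatorname{dom}\partial\Omega=\nabla\Omega^*(\mathbb R^d)$ for a strongly convex function $\Omega$ that is finite and continuous on $\operatorname{cl}S$ and $+\infty$ elsewhere.
> 3. $S$ is the domain, or equivalently the range, of some maximally monotone operator on $\mathbb R^d$.
>
> In particular, the images of prediction functions on $\mathcal C$ are exactly the $\sigma$-compact sets between $\operatorname{relint}\mathcal C$ and $\mathcal C$. On the simplex, those arising under A.1–A.3 are exactly the permutation-invariant ones.

The main implication is $(1)\Rightarrow(2)$, for which §A.8 gives a formula.

## 6 Related work

**Margins of Fenchel-Young losses.** These losses were introduced for structured prediction by Niculae et al. (2018) and developed by Blondel et al. (2019). The journal version (Blondel et al., 2020) adds the structured margin (2). Santos et al. (2024) study that margin for SparseMAP, and Bao et al. (2025) use the binary case of the equivalence to analyze gradient descent. Building entropies from two-action decision problems is classical for binary outcomes (Schervish, 1989). Ridge mixtures are the multiclass analogue of that construction.

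**Domains of subdifferentials.** Rockafellar (1970, §23) gave a convex function whose subdifferential has a nonconvex domain. The two-branch maxima in our Lemma 3 are modeled on his example. Moffat et al. (2016) realized further domains, including planar polyhedral sets with their edges removed and their vertices kept. Their examples already show that subgradients at the vertices need not give subgradients elsewhere.

They left the general realization problem unsolved (§8 of their arXiv version). They asked whether every convex or nearly convex set is the domain or range of a subdifferential, and how such ranges differ from those of maximally monotone operators. Proposition 8 solves the realization problem and shows that the two families of ranges coincide. Convexity alone is insufficient, as shown by an open disc together with a subset of its boundary circle that is not $\sigma$-compact.

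**Slopes and techniques.** On a Hilbert space, the slope determines a proper lower semicontinuous convex function that is bounded below, up to a constant (Pérez-Aros et al., 2021). Proposition 7 shows that the boundary values of the slope can nevertheless be prescribed freely. Our proofs use three classical devices: the extreme-point argument of Dubins (1962) in Lemma 2, Pasch–Hausdorff Lipschitz envelopes in §A.7, and the convexity of $|p|^2-\operatorname{dist}(p,K)^2$ (Asplund, 1969) in §A.8.

## 7 Conclusion

The equivalence between margins and sparsity holds for all ridge mixtures on all polytopes, with a sharp quantitative form on the simplex. At interaction order $k$, the faces of dimension less than $k$ take the place of the vertices. Without structure, lower semicontinuity is the only relation between the scores needed at different boundary points, apart from any imposed symmetry. We leave open which convex $\sigma$-compact sets arise as images for ridge mixtures.

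## References

- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- E. Asplund. Čebyšev sets in Hilbert space. *Transactions of the AMS*, 144, 1969.
- H. Bao, S. Sakaue and Y. Takezawa. Any-stepsize gradient descent for separable data under Fenchel–Young losses. *NeurIPS*, 2025. arXiv:2502.04889.
- M. Blondel, A. F. T. Martins and V. Niculae. Learning classifiers with Fenchel-Young losses: Generalized entropies, margins, and algorithms. *AISTATS*, 2019. arXiv:1805.09717.
- M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel-Young losses. *Journal of Machine Learning Research*, 21, 2020. arXiv:1901.02324.
- L. E. Dubins. On extreme points of convex sets. *Journal of Mathematical Analysis and Applications*, 5, 1962.
- A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.
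- S. M. Moffat, W. M. Moursi and X. Wang. Nearly convex sets: Fine properties and domains or ranges of subdifferentials of convex functions. *Mathematical Programming*, 160, 2016. arXiv:1507.07145.
- V. Niculae, A. F. T. Martins, M. Blondel and C. Cardie. SparseMAP: Differentiable sparse structured inference. *ICML*, 2018.
- P. Pérez-Aros, D. Salas and E. Vilches. Determination of convex functions via subgradients of minimal norm. *Mathematical Programming*, 190, 2021.
- B. Peters, V. Niculae and A. F. T. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
- S. Santos, V. Niculae, D. McNamee and A. F. T. Martins. Hopfield-Fenchel-Young networks: A unified framework for associative memory retrieval. arXiv:2411.08590, 2024.
- M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17, 1989.

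# Appendix

## A Proofs

We use the sum rule $\partial(f+g)=\partial f+\partial g$, valid when $f$ is proper convex and $g$ is convex and finite everywhere (Rockafellar, 1970, Theorem 23.8). It is applied within the affine hull of $\mathcal C$.

### A.1 Proof of Proposition 1

**Slope formula.** Let $\sigma$ be the right side of (3). If $\theta\in\partial\Omega(p)$, then $\Omega(p)-\Omega(q)\le\|\theta\|_*\|p-q\|$ for all $q\in\mathcal C$. Hence $\sigma\le m_\Omega(p)$.

Conversely, if $\sigma<\infty$, then $p$ minimizes $\Omega+\sigma\|\cdot-p\|$. The sum rule gives $\theta\in\partial\Omega(p)$ with $\|\theta\|_*\le\sigma$.

For $a\ge0$, the set $\{m_\Omega>a\}$ is the union over $q\in\mathcal C$ of the sets $\{p:\Omega(p)-\Omega(q)>a\|p-q\|\}$, which are open in $\mathcal C$. So $m_\Omega$ is lower semicontinuous. By (3), it vanishes exactly at the minimizer of $\Omega$.

**Existence of a margin.** Suppose that there is $\theta_y\in\partial\Omega(y)$ for every vertex $y$. Choose $m>0$ such that $\frac m2|y-y'|^2\ge\langle\theta_y,y-y'\rangle$ for all pairs of vertices. If $\theta$ satisfies the premise of (2) at $y$, then $\langle\theta,q-y\rangle\le\langle\theta_y,q-y\rangle$ for every vertex $q$, and hence for every $q\in\mathcal C$. Thus $\theta\in\partial\Omega(y)$.

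Conversely, a large multiple of a vector exposing the vertex $y$ satisfies the premise of (2). A margin therefore makes $y$ attained.

**Value of the margin.** Fix $i$. If (2) holds at $e_i$, then taking $\theta=me_i$ gives $\mathsf H(q)\le m(1-q_i)$ for all $q\in\triangle^d$. Conversely, under this inequality, any $\theta$ satisfying the premise has
$$\langle\theta,e_i-q\rangle\ge m(1-q_i)\ge\mathsf H(q),$$
so $\theta\in\partial\Omega(e_i)$. Since $\|e_i-q\|=1-q_i$, formula (3) shows that (2) holds at $e_i$ exactly when $m\ge m_\Omega(e_i)$. ∎

### A.2 Proof of Proposition 2

Let $f$ be a real-valued convex function on a convex set $K$. For $u,p\in K$ and $0<t<1$, define
$$
J_t^f(u,p)=f(u)-f(p)-\frac{f(p+t(u-p))-f(p)}{t},
\qquad
B_f(u\|p)=\lim_{t\downarrow0}J_t^f(u,p).
$$
By convexity, $J_t^f$ is nonnegative and does not decrease as $t\downarrow0$. The limit therefore exists in $[0,\infty]$. It is the Bregman divergence defined through the directional derivative. Both quantities are additive in $f$, and $J_t^{\omega\circ A}(u,p)=J_t^\omega(Au,Ap)$ for affine $A$.

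> **Lemma 1.** Let $u,w,p,q\in K$.
>
> 1. If $p\in[u,q]$, then $J_t^f(u,p)\le J_t^f(u,q)$ for all $t$.
> 2. If $\theta\in\partial f(p)$, then $B_f(u\|p)\le f(u)-f(p)-\langle\theta,u-p\rangle$.
> 3. If $u-w=\lambda(q-p)$ with $\lambda>0$, then $\lambda(f(p)-f(q))\le f(w)-f(u)+B_f(u\|p)$.
> 4. If $\Omega$ is a regularizer and $u\in\operatorname{relint}\mathcal C$, there is $r>0$ such that
> $$r\,m_\Omega(p)\le\max_{\mathcal C}\Omega-\min_{\mathcal C}\Omega+B_\Omega(u\|p)\qquad\text{for all }p\in\mathcal C.$$
> A point $p$ is attained if and only if $B_\Omega(u\|p)<\infty$.

**Proof of the lemma.** For item 1, write $g(s)=f(u+s(q-u))$ and $p=u+s(q-u)$. We may assume $0\le s<1$. Then
$$
t\big(J_t^f(u,q)-J_t^f(u,p)\big)
=(1-t)(1-s)\left[\frac{g(1)-g(s)}{1-s}-\frac{g(1-t)-g((1-t)s)}{(1-t)(1-s)}\right].
$$
The bracket is nonnegative, because a secant slope of a convex function is nondecreasing in both endpoints.

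Item 2 follows from the subgradient inequality evaluated at $p+t(u-p)$.

For item 3 and small $t$, we have the convex combination
$$p+t(u-p)=(1-t\lambda-t)p+t\lambda q+tw.$$
Convexity gives $J_t^f(u,p)\ge f(u)-f(w)+\lambda(f(p)-f(q))$.

For item 4, choose $r>0$ such that $u+v\in\mathcal C$ whenever $v\in V$ and $\|v\|\le r$. Given $q\ne p$, apply item 3 with $\lambda=r/\|q-p\|$ and $w=u-\lambda(q-p)$. Formula (3) then gives the bound. The last assertion follows from this bound and item 2. ∎

> **Lemma 2.** Let $A:\mathbb R^d\to\mathbb R^k$ be affine and let $u,p\in\mathcal C$. There is $q\in\operatorname{skel}_{k-1}(\mathcal C)$ with $Ap\in[Au,Aq]$.

**Proof of the lemma.** Put $v=Ap-Au$. If $v=0$, any extreme point of $\mathcal C$ works. Otherwise, $E=\{x:Ax\in Au+\mathbb Rv\}$ is an affine subspace of codimension at most $k-1$ that contains $p$. Let $q$ be an extreme point of the compact convex set $\mathcal C\cap E$ at which $x\mapsto\langle v,Ax\rangle$ is maximal. Then $Ap\in[Au,Aq]$.

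The point $q$ lies in the relative interior of some face $F$ of $\mathcal C$ (Rockafellar, 1970, Theorem 18.2). If $\dim F\ge k$, there is a nonzero vector $w$ parallel to both $F$ and $E$. Then $q\pm tw\in\mathcal C\cap E$ for small $t$, contradicting extremality. Hence $\dim F\le k-1$. ∎

We turn to the proposition. By (1), conditions 1 and 2 are equivalent and imply condition 3. Assume condition 3, write $\Omega=\sum_j\omega_j\circ A_j$, and fix $u\in\operatorname{relint}\mathcal C$ and $p\in\mathcal C$. For each $j$, Lemma 2 gives $q_j\in\operatorname{skel}_{k-1}(\mathcal C)$ with $A_jp\in[A_ju,A_jq_j]$. Therefore
$$
B_\Omega(u\|p)=\sum_{j=1}^NB_{\omega_j}(A_ju\|A_jp)
\le\sum_{j=1}^NB_{\omega_j}(A_ju\|A_jq_j)
\le\sum_{j=1}^NB_\Omega(u\|q_j)<\infty .
$$
The first inequality is Lemma 1(1), and the second uses the nonnegativity of each divergence. The last sum is finite because every $q_j$ is attained. By Lemma 1(4), $p$ is attained. The statement about margins is Proposition 1(2). ∎

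### A.3 Proof of Proposition 3

The following construction removes a single point from the image.

> **Lemma 3.** Let $c\in\mathcal C$. Let $\ell$ be an affine function that is nonnegative and not identically zero on $\mathcal C$, with $\ell(c)=0$. For $n\ge1$, let $A_n$ be affine maps into a Euclidean space, uniformly bounded on $\mathcal C$, with $A_nc=0$, and let $w_n\in(0,1]$. Suppose that every $p\in\mathcal C\setminus\{c\}$ with $\ell(p)=0$ satisfies $|A_np|>w_n$ for all large $n$. Then
> $$\Omega(p)=|p|^2+\sum_{n\ge1}f_n(p),\qquad f_n(p)=\max\big\{2^{-n}|A_np|^2,\ 2^{-n}w_n^2-\ell(p)\big\},$$
> is a regularizer with $\widehat y_\Omega(\mathbb R^d)=\mathcal C\setminus\{c\}$, and the series converges uniformly on $\mathcal C$.

**Proof of the lemma.** Each $f_n$ is convex and finite on $\mathbb R^d$, and $0\le f_n=O(2^{-n})$ uniformly on $\mathcal C$. So the series converges uniformly and $\Omega$ is a regularizer. Fix $u\in\operatorname{relint}\mathcal C$, and note that $\ell(u)>0$. By monotone convergence,
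$$B_\Omega(u\|p)=|u-p|^2+\sum_nB_{f_n}(u\|p),$$
and every term of the sum is finite.

Near $c$, the function $f_n$ equals its second, affine branch. Hence
$$B_{f_n}(u\|c)=f_n(u)-\big(2^{-n}w_n^2-\ell(u)\big)\ge\ell(u)-2^{-n},$$
and the sum diverges.

Now let $p\ne c$. For all large $n$, the first branch is strictly larger at $p$. If $\ell(p)>0$, this is because the second branch becomes negative. If $\ell(p)=0$, it is the hypothesis. The first branch is also eventually larger at $u$. Thus $B_{f_n}(u\|p)=2^{-n}|A_nu-A_np|^2$ for all large $n$, and the sum converges. Lemma 1(4) identifies the image. ∎

If $c\notin\operatorname{skel}_{k-1}(\mathcal C)$, Proposition 2 rules out the image $\mathcal C\setminus\{c\}$ at order $k$.

Otherwise, $c$ lies in a face $F$ with $\dim F\le k-1<\dim\mathcal C$. Since $\mathcal C$ is a polytope, there is an affine $\ell\ge0$ on $\mathcal C$ whose zero set in $\mathcal C$ is $F$. Let $Ap$ be the orthogonal projection of $p-c$ onto $\operatorname{span}(F-F)$. Then $Ap=p-c$ on $F$, so Lemma 3 applies with $A_n=A$ and $w_n=2^{-n}$. The whole series is one convex function of $(\ell(p),Ap)$, which lies in a space of dimension at most $k$. The term $|p|^2$ has order one. Hence $\Omega$ has order $k$.

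On the simplex, define
$$\mathsf H(p)=\sum_P\big(\Omega(Pe_1)-\Omega(Pp)\big),$$
where $P$ ranges over the permutation matrices. This entropy satisfies A.1–A.3, and $-\mathsf H$ has order $k$. For the uniform distribution $u$, we have $B_{-\mathsf H}(u\|p)=\sum_PB_\Omega(u\|Pp)$. This is infinite exactly when $p$ is a permutation of $c$. ∎

### A.4 Proof of Proposition 4

Let $u,p_1,\dots,p_s\in\mathcal C$ and $p\in\operatorname{conv}\{p_1,\dots,p_s\}$. Consider first $f=\omega\circ a$, with $a$ real-valued affine and $\omega$ convex. The number $a(p)$ lies between $a(u)$ and some $a(p_i)$: take the largest $a(p_i)$ if $a(p)\ge a(u)$, and the smallest otherwise. Lemma 1(1) and nonnegativity give
$$J_t^f(u,p)\le\sum_{i=1}^sJ_t^f(u,p_i).$$
For fixed $t$, this is a linear inequality between finitely many values of $f$. It is preserved by sums and pointwise limits, so it holds for $\Omega$. Letting $t\downarrow0$ yields
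$$
B_\Omega(u\|p)\le\sum_{i=1}^sB_\Omega(u\|p_i).\tag{5}
$$
For $u\in\operatorname{relint}\mathcal C$, inequality (5) and Lemma 1(4) show that the image is convex.

Now let $\mathcal C$ be a polytope. If there is a margin, all vertices are attained. Applying (5) to the vertices bounds $B_\Omega(u\|p)$ uniformly in $p$, so $m_\Omega$ is bounded by Lemma 1(4). By (3), boundedness of $m_\Omega$ is equivalent to $\Omega$ being Lipschitz. This proves $3\Rightarrow4$. The implications $4\Rightarrow1\Leftrightarrow2\Rightarrow3$ follow from (1) and Proposition 1(2). ∎

### A.5 Proof of Proposition 5

**Upper bound.** Let $M=\operatorname{margin}(L_\Omega)$, and let $T$ be the support of $p$. By (2), $Me_i\in\partial\Omega(e_i)$. Lemma 1(2) gives
$$B_\Omega(u\|e_i)\le\Omega(u)+M(1-u_i)\qquad\text{for all }u\in\triangle^d .$$
Fix $q\ne p$, and set $\lambda=1/\|q-p\|$, $u=\lambda(q-p)_+$ and $w=\lambda(p-q)_+$. Both $u$ and $w$ belong to $\triangle^d$, and $u-w=\lambda(q-p)$. By Lemma 1(3) and (5),
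$$
\begin{aligned}
\frac{\Omega(p)-\Omega(q)}{\|p-q\|}
&\le\Omega(w)-\Omega(u)+\sum_{i\in T}B_\Omega(u\|e_i)\\
&\le\Omega(w)+(s-1)\Omega(u)+M\Big(s-\sum_{i\in T}u_i\Big).
\end{aligned}
$$
Convexity and A.1 give $\Omega\le0$. The right side is therefore at most $sM$, and at most $(d-1)M$ when $s=d$. Formula (3) proves (4).

**Sharpness.** For $0<\varepsilon<1$, let
$$
\mathsf H(p)=\sum_{i\ne j}\min\{p_i,\varepsilon p_j\}+\varepsilon(1-|p|^2),
$$
where the sum runs over ordered pairs. This entropy satisfies A.1–A.3. Its negative has order one, since $\min\{p_i,\varepsilon p_j\}=p_i-(p_i-\varepsilon p_j)_+$.

For $q\in\triangle^d$, bound the terms with $j=1$ by $q_i$ and the other terms by $\varepsilon q_j$. Together with $1-|q|^2\le2(1-q_1)$, this gives
$$\mathsf H(q)\le\big(1+(d+1)\varepsilon\big)(1-q_1).$$
By symmetry and Proposition 1, the margin is at most $1+(d+1)\varepsilon$.

Let $p$ be uniform on a set $T$ of size $s\le d-1$, so that $\mathsf H(p)\le s\varepsilon$. Choose $l\notin T$ and put $q=(1-t)p+te_l$, with $0<t\le\varepsilon(1-t)/s$. The $s$ terms with $i=l$ and $j\in T$ vanish at $p$ and equal $t$ at $q$. Every other term, including the quadratic one, is concave and vanishes at $e_l$. Its value at $q$ is therefore at least $1-t$ times its value at $p$. Thus $\mathsf H(q)\ge(1-t)\mathsf H(p)+st$.

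Since $\|q-p\|=t$, formula (3) gives $m_{-\mathsf H}(p)\ge s(1-\varepsilon)$. Hence
$$
\frac{m_{-\mathsf H}(p)}{\operatorname{margin}(L_{-\mathsf H})}\ge\frac{s(1-\varepsilon)}{1+(d+1)\varepsilon},
$$
and the right side tends to $s$ as $\varepsilon\downarrow0$. ∎

### A.6 Proof of Proposition 6

Since $c\in\operatorname{bd}\mathcal C$, a supporting hyperplane provides an affine function $\ell$ as in Lemma 3. Set
$$
A_np=\sum_{i=1}^d2^{-n(i-1)}(p_i-c_i),\qquad w_n=2^{-nd}.
$$
These maps are uniformly bounded on $\mathcal C$ and vanish at $c$. If $p\ne c$ and $i$ is the first index with $p_i\ne c_i$, then $2^{n(i-1)}A_np\to p_i-c_i\neq0$. Since $i-1<d$, we have $|A_np|>w_n$ for all large $n$.

Lemma 3 now gives a regularizer whose prediction function has image $\mathcal C\setminus\{c\}$. Each $f_n$ is a convex function of the two numbers $\ell(p)$ and $A_np$. The partial sums, including the term $|p|^2$, are therefore regularizers of order two. ∎

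### A.7 Proof of Proposition 7

Necessity follows from Proposition 1(1). Under A.3, the unique minimizer of $\Omega$ is the uniform distribution, and (3) shows that the profile is permutation invariant.

For sufficiency, translate so that $0\in\operatorname{relint}\mathcal C$, and work in $V$. For the simplex, place the origin at the uniform distribution. For $0<\delta<1$, write $\mathcal C_\delta=(1-\delta)\mathcal C$, a compact subset of $\operatorname{relint}\mathcal C$.

The next lemma raises the boundary profile to a given level while almost preserving an upper bound. The lower bound is certified by an interior point, which allows it to survive later steps.

> **Lemma 4.** Let $0<b<a$ and $\varepsilon>0$. Let $f$ be continuous on $\mathcal C$, with $f-a|\cdot|^2$ convex. Let $\varphi,\psi$ be positive continuous functions with $m_f\le\varphi<\psi$ on $\mathcal C$. For every sufficiently small $\delta>0$, there is a continuous $g$ on $\mathcal C$, with $g-b|\cdot|^2$ convex, such that:
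>
> 1. $f\le g\le f+\varepsilon$ on $\mathcal C$, and $g=f$ on $\mathcal C_\delta$.
> 2. $m_g\le\psi$ on $\mathcal C$.
> 3. For every $x\in\operatorname{bd}\mathcal C$, some $z\in\mathcal C_\delta$ satisfies $g(x)-g(z)\ge\varphi(x)\|x-z\|$.
>
> On the simplex, $g$ is permutation invariant whenever $f$ and $\varphi$ are.

**Proof of the lemma.** By (3),
$$
f(p)-f(q)\le\varphi(p)\|p-q\|\qquad\text{for all }p,q\in\mathcal C.\tag{6}
$$
In particular, $f$ is Lipschitz. Let $\mathcal T$ be the set of triples $(x,z,\theta)\in\operatorname{bd}\mathcal C\times\mathcal C_\delta\times V$ satisfying
$$
\begin{gathered}
f(q)\ge f(z)+\langle\theta,q-z\rangle\quad\text{for all }q\in\mathcal C_\delta,\\
\|\theta\|_*\le\varphi(x),\qquad\langle\theta,x-z\rangle=\varphi(x)\|x-z\|.
\end{gathered}\tag{7}
$$
This set is closed and bounded, hence compact. Every $x\in\operatorname{bd}\mathcal C$ occurs in some triple. Indeed, let $z$ minimize $f+\varphi(x)\|x-\cdot\|$ over $\mathcal C_\delta$. The sum rule gives a subgradient $\theta$ of $f|_{\mathcal C_\delta}$ at $z$ that is also a subgradient of $\varphi(x)\|\cdot\|$ at $x-z$. These are the conditions (7).

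*Localization.* For a triple in $\mathcal T$, define
$$D(p)=f(z)+\langle\theta,p-z\rangle+a|p-z|^2-f(p).$$
The first line of (7) and the convexity of $f-a|\cdot|^2$ give $D\le0$ on $\mathcal C_\delta$. The function $D$ is Lipschitz on $\mathcal C$, with a constant independent of the triple and of $\delta$. Comparing $p$ with $(1-\delta)p$, we obtain a constant $\kappa$, also independent of both, such that
$$
D\le0\ \text{ on }\mathcal C_\delta,\qquad D\le\kappa\delta\ \text{ on }\mathcal C.\tag{8}
$$
By (6) and (7), $f(z)+\langle\theta,x-z\rangle\ge f(x)$. Evaluating (8) at $x$ therefore gives
$$
a|x-z|^2\le\kappa\delta.\tag{9}
$$

*Construction.* For $\tau=(x,z,\theta)\in\mathcal T$, put
$$
Q_\tau(p)=f(z)+\langle\theta,p-z\rangle+b|p-z|^2,
\qquad
g=\max\Big\{f,\ \max_{\tau\in\mathcal T}Q_\tau\Big\}.
$$
The function $g$ is a maximum of uniformly Lipschitz functions, and $g-b|\cdot|^2$ is a maximum of convex functions. Moreover,
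$$
Q_\tau(p)-f(p)=D(p)-(a-b)|p-z|^2.\tag{10}
$$
Item 1 follows from (8) and (10) once $\kappa\delta\le\varepsilon$. For item 3, take a triple $\tau$ with first entry $x$. Since $g(z)=f(z)$, we have
$$g(x)-g(z)\ge Q_\tau(x)-f(z)\ge\varphi(x)\|x-z\|.$$

*Upper bound on the profile.* Fix $p\in\mathcal C$. If $g(p)=f(p)$, then $g\ge f$ implies $\partial f(p)\subseteq\partial g(p)$, so $m_g(p)\le\varphi(p)$.

Otherwise, $g(p)=Q_\tau(p)>f(p)$ for some $\tau=(x,z,\theta)$. By (8) and (10), $(a-b)|p-z|^2\le\kappa\delta$. Together with (9), this shows that $|p-z|$ and $|p-x|$ are $O(\sqrt\delta)$, uniformly in $p$ and $\tau$. The gradient $\theta+2b(p-z)$ of $Q_\tau$ at $p$ is a subgradient of $g$ there. Hence
$$
m_g(p)\le\varphi(x)+2b\|p-z\|_*\le\varphi(p)+o(1)\qquad(\delta\downarrow0).
$$
The error is uniform in $p$, by uniform continuity of $\varphi$. Since $\min_{\mathcal C}(\psi-\varphi)>0$, item 2 holds for all small $\delta$.

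Finally, on the simplex, permutations preserve $\mathcal C_\delta$ and both norms. If they preserve $f$ and $\varphi$, they also preserve $\mathcal T$, and hence $g$. ∎

**Approximating the target.** Being positive and lower semicontinuous on a compact set, $\mu$ is bounded away from zero. For $p\in\mathcal C$ and $n\ge1$, set
$$
\varphi_n(p)=(1-2^{-n})\inf_{x\in\operatorname{bd}\mathcal C}\big\{\min\{\mu(x),n\}+n|p-x|\big\}.
$$
These functions are continuous and positive, and $\varphi_n<\varphi_{n+1}$. On the boundary, $\varphi_n\le\mu$.

They also converge to $\mu$ on the boundary. Indeed, if $p\in\operatorname{bd}\mathcal C$ and $0<M<\mu(p)$, there is $r>0$ such that $\mu>M$ at all boundary points within distance $r$ of $p$. The infimum above is then at least $\min\{M,n,nr\}$.

**Iteration.** Choose $a_1>0$ so small that $f_1=a_1|\cdot|^2$ satisfies $m_{f_1}\le\varphi_1$. Let $a_n$ decrease strictly to $a_1/2$. Given $f_n$, obtain $f_{n+1}$ from Lemma 4 with
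$$(f,a,b,\varphi,\psi,\varepsilon)=(f_n,a_n,a_{n+1},\varphi_n,\varphi_{n+1},2^{-n}),$$
choosing the widths so that $\delta_1>\delta_2>\cdots$. The functions $f_n$ increase and converge uniformly to a continuous function $\Omega$, and $\Omega-\frac{a_1}2|\cdot|^2$ is convex. Since the sets $\mathcal C_{\delta_n}$ increase, $\Omega=f_{n+1}$ on $\mathcal C_{\delta_n}$.

**The limiting profile.** Fix $x\in\operatorname{bd}\mathcal C$. For every $n$ and every $q\in\mathcal C$,
$$f_n(x)-f_n(q)\le\varphi_n(x)\|x-q\|.$$
Letting $n\to\infty$ and using (3) gives $m_\Omega(x)\le\mu(x)$.

Conversely, let $z\in\mathcal C_{\delta_n}$ be the point supplied by Lemma 4(3) at step $n$. Then $z\ne x$, and
$$
\Omega(x)-\Omega(z)\ge f_{n+1}(x)-f_{n+1}(z)\ge\varphi_n(x)\|x-z\|.
$$
Thus $m_\Omega(x)\ge\varphi_n(x)$ for all $n$, and $m_\Omega(x)=\mu(x)$. Since $\mu$ is nowhere zero, the minimizer $\widehat y_\Omega(0)$ lies in $\operatorname{relint}\mathcal C$.

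If $\mathcal C$ is the simplex and $\mu$ is permutation invariant, then so are all $\varphi_n$, all $f_n$ and $\Omega$. After undoing the translation, $\mathsf H=\Omega(e_1)-\Omega$ satisfies A.1–A.3 and has the required profile. ∎

### A.8 Proof of Proposition 8

**Implications $2\Rightarrow3\Rightarrow1$.** The subdifferential of a proper lower semicontinuous convex function is maximally monotone. The domain of a maximally monotone operator on $\mathbb R^d$ is nearly convex (Rockafellar and Wets, 1998, Theorems 12.17 and 12.41). The graph of such an operator is closed, hence $\sigma$-compact, and the domain is a projection of the graph. Inversion preserves maximal monotonicity and exchanges domains with ranges.

**Construction for $1\Rightarrow2$.** Let $\mathcal C=\operatorname{cl}S$, which may now be unbounded. Translate so that $0\in\operatorname{relint}\mathcal C$, and work in $V=\operatorname{span}\mathcal C$. The gauge $\gamma(p)=\inf\{t>0:p\in t\mathcal C\}$ is finite and convex on $V$. Thus $\rho=1-\gamma$ is concave and continuous, nonnegative on $\mathcal C$, and zero on $\operatorname{bd}\mathcal C$.

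Write $S=\bigcup_{n\ge1}K_n$ with $K_n$ nonempty and compact. For $p\in\mathcal C$, define
$$
G(p)=\min\Big\{\sqrt{\rho(p)},\ \inf_{n\ge1}\big[\operatorname{dist}(p,K_n)^2+n\rho(p)\big]\Big\},
\qquad
\Omega(p)=2|p|^2-G(p).
$$
The function $|p|^2-\operatorname{dist}(p,K_n)^2=\max_{z\in K_n}\big(2\langle z,p\rangle-|z|^2\big)$ is convex. Hence $|p|^2-G(p)$ is a supremum of convex functions, and $\Omega$ is strongly convex. It is continuous on $\operatorname{relint}\mathcal C$ by convexity. It is continuous at boundary points because $0\le G\le\sqrt\rho$.

Consequently $\Omega^*$ is finite and differentiable, and $\nabla\Omega^*(\mathbb R^d)=\operatorname{dom}\partial\Omega$. Both this set and $S$ lie between $\operatorname{relint}\mathcal C$ and $\mathcal C$. It remains to compare them on the boundary, where $G=\rho=0$.

**Points of $S$.** Let $p\in\operatorname{bd}\mathcal C\cap K_n$. For all $q\in\mathcal C$,
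$$\Omega(q)\ge2|q|^2-|q-p|^2-n\rho(q),$$
with equality at $q=p$. The right side is finite and convex on $V$, so it has a subgradient at $p$. This is also a subgradient of $\Omega$ at $p$.

**Points outside $S$.** Let $p\in\operatorname{bd}\mathcal C\setminus S$ and $p_t=(1-t)p$, so that $\rho(p_t)=t$. Fix an integer $N\ge1$. In the definition of $G(p_t)$, the terms with $n\ge N$ are at least $Nt$. The finitely many terms with $n<N$ tend to $\operatorname{dist}(p,K_n)^2>0$ as $t\downarrow0$. Also, $\sqrt t\ge Nt$ for small $t$. For all small $t>0$, we therefore have
$$
\Omega(p)-\Omega(p_t)\ge G(p_t)\ge Nt .
$$
A subgradient $\theta$ at $p$ would give $\Omega(p)-\Omega(p_t)\le t\langle\theta,p\rangle$, which is impossible for $N>\langle\theta,p\rangle$. Thus $\operatorname{dom}\partial\Omega=S$.

**The final assertions.** A set between $\operatorname{relint}\mathcal C$ and $\mathcal C$ is nearly convex with closure $\mathcal C$, so the equivalence gives the classification on a fixed compact domain. Under A.3, the image is permutation invariant. Conversely, suppose that $S$ is permutation invariant. Replace each $K_n$ by the union of its permutations, and place the origin at the uniform distribution. The function $\Omega$ is then symmetric, and $\mathsf H=\Omega(e_1)-\Omega$ satisfies A.1–A.3. ∎
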